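\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{e}}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}
\title{A Short Proof of Event-Triggered Consensus of Linear Multi-agent Systems under Directed Graphs with a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the two consensus theorems of Garcia, Cao, Wang, and Casbeer. They concern identical controllable linear agents on a fixed directed graph with a spanning tree, with gains obtained from a Riccati inequality and exponential event thresholds that decay more slowly than the nominal disagreement. Both theorems, including their explicit bounds on the inter-event times, follow from the monotonicity of one scalar function. For a known constant delay common to all links, the proof needs no information about the number of messages in transit. It also yields a positive range of admissible delays that is independent of the initial conditions.
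\end{abstract}

\section{Introduction} \label{sec:intro}
Agents that share a communication channel can save bandwidth by transmitting only when the information held by their neighbors has become inaccurate. The analysis of such an event-triggered scheme has two tasks. It must show that the agents reach agreement, and it must show that the transmissions of each agent are separated by a positive time \cite{Tabuada07}, \cite{Nowzari19}. The second task usually takes most of the work, especially when messages are delayed.

This paper revisits the protocol of Garcia, Cao, Wang, and Casbeer \cite{Garcia15} for identical controllable linear agents on a directed graph with a spanning tree. Each agent runs open-loop models of itself and of its neighbors, and it transmits when its own model error reaches an exponentially decaying threshold. For suitable gains and sufficiently slow decay, Theorem 1 of \cite{Garcia15} asserts asymptotic consensus with an explicit lower bound on the inter-event times. Theorem 2 of \cite{Garcia15} asserts the same for small constant delays.

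Exponential thresholds were used for integrator agents by Seyboth, Dimarogonas, and Johansson \cite{Seyboth13}. Their analysis passes from the threshold to the disagreement, then to the inputs, and then to the growth of the error. This order is followed in \cite{Garcia15} and here. Open-loop models were used in \cite{Garcia14} to obtain bounded disagreement on undirected graphs. Directed graphs without delays are also treated in \cite{Yang16}, and in \cite{Liu17} with a different predictor; the inter-event bound of \cite{Liu17} is implicit and depends on the event time. Delay bounds for time-dependent thresholds were derived in \cite{Guinaldo14} for the stabilization of interconnected systems. The periodic scheme of \cite{Garcia15b} tolerates time-varying delays, but it concerns undirected graphs and bounded disagreement.

The proof given here is simpler than that of \cite{Garcia15} in two respects. First, \cite{Garcia15} estimates three error responses by convolution integrals, and in each case relaxes a transcendental inequality until it can be solved. We observe that the constant produced by these calculations, regarded as a function of time, can be added to the weighted error so that the forcing term cancels. The resulting monotone function gives both inter-event bounds and the delay bound by substituting two endpoint values. Second, the delayed model is a shifted and propagated copy of the undelayed one. Looking back one delay from the present time, instead of forward from each event, removes the analysis of overlapping transmissions. All the constants of \cite{Garcia15} are recovered, and the admissible delay can be chosen independently of the initial conditions.

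The other tools are standard: exponential weighting \cite{Desoer75}, the gain design of \cite{Li10}, and the reversal of a factorization of the Laplacian, as used for edge Laplacians \cite{Zeng15}. No result of \cite{Garcia15} is assumed.

Section \ref{sec:prelim} describes the protocol. Section \ref{sec:cons} proves the basic estimate and the theorem without delays, and Section \ref{sec:delays} adds delays. An example is worked out in Section \ref{sec:example}, and Section \ref{sec:concl} gives conclusions.

\section{Preliminaries} \label{sec:prelim}
\textit{Notation}. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $M^*$ for the conjugate transpose. The vector $1_N$ has all entries equal to one. Exponentials are written with $\E$ to distinguish them from errors.

\subsection{Graph Theory}
Fix a directed graph on $N\geq2$ agents, and let $\mathcal{N}_i$ be the set of agents from which agent $i$ receives messages. The Laplacian is defined by $(\Lap v)_i=\sum_{j\in\mathcal{N}_i}(v_i-v_j)$. Throughout, the graph has a spanning tree, meaning that information from some agent can reach every other agent. In this case $\lambda_1=0$ is an algebraically simple eigenvalue of $\Lap$ with eigenvector $1_N$, and the other eigenvalues have positive real parts \cite{Ren05}. We order them so that $0<Re(\lambda_2)\leq\dots\leq Re(\lambda_N)$.

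Since $\Lap$ has rank $N-1$, we may fix a factorization
\begin{align}
 \Lap=\Theta W,\qquad \Theta,\,W^T\in\mathbb{C}^{N\times(N-1)}, \label{eq:fact}
\end{align}
and put $J=W\Theta$. Both factors have rank $N-1$, so $\ker W$ is spanned by $1_N$. Also $W\Lap=JW$, and the identity $\det(sI-\Theta W)=s\det(sI-W\Theta)$ shows that $J$ has eigenvalues $\lambda_2,\dots,\lambda_N$. Any factorization will do. For instance, $Wv$ may list the differences $v_i-v_N$, with $\Theta$ formed by the first $N-1$ columns of $\Lap$.

\subsection{Problem Statement}
The agents have states $x_i\in\mathbb{R}^n$ and obey
\begin{align}
 \dot{x}_i=Ax_i+Bu_i,\qquad u_i=cF\sum_{j\in\mathcal{N}_i}(y_i-y_j), \label{eq:agents}
\end{align}
where $(A,B)$ is controllable. Agent $i$ transmits its state at the event times $0=t_0^i<t_1^i<\cdots$, and its model is
\begin{align}
 y_i(t)=\E^{A(t-t_k^i)}x_i(t_k^i),\qquad t\in[t_k^i,t_{k+1}^i). \label{eq:models}
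\end{align}
Let $e_i=y_i-x_i$, and fix $\beta,\lambda>0$. The next event occurs when $\|e_i(t)\|$ reaches $\beta\E^{-\lambda t}$, with $t_{k+1}^i=\infty$ if this never happens. An event resets $e_i$ to zero, so
\begin{align}
 \|e_i(t)\|\leq\beta\E^{-\lambda t}. \label{eq:thre}
\end{align}

To define the gains, take $\alpha>0$ and $P=P^T>0$ such that
\begin{align}
 PA+A^TP-2PBB^TP+2\alpha P<0, \label{eq:LMI}
\end{align}
which is possible by controllability,\footnote{Let $M=A+\sigma I$ with $\sigma>\max\{\alpha,\|A\|\}$. The solution $Q$ of $MQ+QM^T=2BB^T$ is a controllability Gramian, hence positive definite. For $P=Q^{-1}$ the left side of \eqref{eq:LMI} equals $2(\alpha-\sigma)P$.} and set
\begin{align}
 F=-B^TP,\qquad c\geq 1/Re(\lambda_2). \label{eq:gains}
\end{align}

With or without delays, the dynamics are linear between model updates, and the solution is constructed from one update to the next. It is defined on a maximal interval $[0,T_*)$, where the states are continuous, the models are right-continuous, and each compact subinterval contains finitely many events. The time $T_*$ is finite only if events accumulate there, which is \emph{Zeno behavior}. The agents achieve \emph{consensus} if $T_*=\infty$ and $x_i(t)-x_j(t)\to0$ for all $i,j$.

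\section{Event-triggered consensus without delays} \label{sec:cons}
Stack the states into a vector $x$, and let $w$ be the stacked error of the models used in the inputs. In this section $w=e$. Then
\begin{align}
 \dot{x}=(I_N\otimes A)x+(\Lap\otimes cBF)(x+w). \label{eq:system}
\end{align}
Define the disagreement $\hat{x}=(W\otimes I_n)x$. Since $\ker W$ is spanned by $1_N$, each difference $x_i-x_j$ is a fixed linear function of $\hat{x}$. From $W\Lap=JW$ we get
\begin{align}
 \dot{\hat{x}}=\hat{A}\hat{x}+\hat{B}w, \label{eq:reduced}
\end{align}
where $\hat{A}=I_{N-1}\otimes A+J\otimes cBF$ and $\hat{B}=W\Lap\otimes cBF$.

Triangularizing $J$ makes $\hat{A}$ block triangular with diagonal blocks $A_j=A+c\lambda_jBF$, $j\geq2$. By \eqref{eq:LMI} and \eqref{eq:gains},
\begin{align}
 PA_j+A_j^*P=PA+A^TP-2cRe(\lambda_j)PBB^TP<0. \nonumber
\end{align}
Hence $\hat{A}$ is Hurwitz. Fix any $\hat{\beta},\hat{\lambda}>0$ with
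\begin{align}
 \|\E^{\hat{A}t}\|\leq\hat{\beta}\E^{-\hat{\lambda}t},\qquad t\geq0, \label{eq:decay}
\end{align}
and assume from now on that $0<\lambda<\hat{\lambda}$.

We next name the constants that appear in the theorems. Put $\hat{x}_0=\|\hat{x}(0)\|$, $b=\|cBF\|>0$, and
\begin{align}
 \mu=\hat{\lambda}-\lambda,\qquad p=\|A\|+\lambda,\qquad q=p+\mu=\|A\|+\hat{\lambda}. \nonumber
\end{align}
For $\gamma>0$ let $R=\sqrt{N}\gamma\hat{\beta}\|\hat{B}\|/\mu$ and
\begin{gather}
 H_1=\|\Theta\|(\hat{\beta}\hat{x}_0-R),\quad H_2=\|\Theta\|R+\sqrt{N}\gamma\|\Lap\|, \nonumber\\
 H_\gamma(t)=b\Big(\frac{H_1\E^{-\mu t}}{q}+\frac{H_2}{p}\Big). \label{eq:H}
\end{gather}
This function moves monotonically from $H_\gamma(0)\geq b(H_1+H_2)/q>0$ to $H_\gamma(\infty)=bH_2/p>0$. It is therefore positive, with finite supremum $\bar{H}_\gamma=\max\{H_\gamma(0),H_\gamma(\infty)\}$.

The following lemma limits how fast an agent can move away from any trajectory of the uncontrolled system.

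\begin{lemma} \label{lem:main}
Let $x$ solve \eqref{eq:system} on $[0,T]$, where $w$ is piecewise continuous and $\|w_j(t)\|\leq\gamma\E^{-\lambda t}$ for all $j$ and all $t\in[0,T)$. For any agent $i$ and any solution $\eta$ of $\dot{\eta}=A\eta$, let $\rho(t)=\E^{\lambda t}\|\eta(t)-x_i(t)\|$. Then, for $0\leq s\leq t\leq T$,
\begin{gather}
 \E^{\lambda t}\|\hat{x}(t)\|\leq\hat{\beta}\hat{x}_0\E^{-\mu t}+R(1-\E^{-\mu t}), \label{eq:xhat}\\
 \frac{\rho(t)+H_\gamma(s)}{\rho(s)+H_\gamma(s)}\leq\E^{q(t-s)}. \label{eq:key}
\end{gather}
\end{lemma}

\textit{Proof}. Variation of constants in \eqref{eq:reduced} gives
\begin{align}
 \E^{\lambda t}\|\hat{x}(t)\|\leq\hat{\beta}\hat{x}_0\E^{-\mu t}+\sqrt{N}\gamma\hat{\beta}\|\hat{B}\|\int_0^t\E^{-\mu(t-r)}dr, \nonumber
\end{align}
which is \eqref{eq:xhat}. Write $H=H_\gamma$. By \eqref{eq:fact}, the input term $Bu_i=\dot{x}_i-Ax_i$ is a block of $(\Theta\otimes cBF)\hat{x}+(\Lap\otimes cBF)w$. So \eqref{eq:xhat} implies, for $t<T$,
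\begin{align}
 \E^{\lambda t}\|Bu_i\|\leq b(H_1\E^{-\mu t}+H_2)=pH-\dot{H}. \label{eq:input}
\end{align}
The derivative of $\eta-x_i$ is $A(\eta-x_i)-Bu_i$. Thus the Lipschitz function $\rho$ satisfies $\dot{\rho}\leq p\rho+pH-\dot{H}$ almost everywhere, that is,
\begin{align}
 \E^{-pt}\big(\rho(t)+H(t)\big)\ \text{ is nonincreasing.} \label{eq:mono}
\end{align}
Also, $\E^{\mu t}H(t)$ is increasing because $H_2>0$. Therefore
\begin{align}
 \rho(t)+H(s)&\leq\E^{\mu(t-s)}\big(\rho(t)+H(t)\big) \nonumber\\
 &\leq\E^{(\mu+p)(t-s)}\big(\rho(s)+H(s)\big), \nonumber
\end{align}
which is \eqref{eq:key}. $\square$

\begin{theorem} \label{th:cons}
Suppose that the graph has a spanning tree, $(A,B)$ is controllable, and the gains are given by \eqref{eq:gains}. Let $\beta>0$ and $0<\lambda<\hat{\lambda}$, with $\hat{\lambda}$ as in \eqref{eq:decay}. Then, for every initial state, the protocol \eqref{eq:agents}--\eqref{eq:thre} has no Zeno behavior and achieves consensus, with $\|x_i(t)-x_j(t)\|=O(\E^{-\lambda t})$. Consecutive events of each agent satisfy
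\begin{align}
 t_{k+1}^i-t_k^i\geq\frac{\ln(1+\beta/K_3)}{\|A\|+\hat{\lambda}},\qquad K_3=H_\beta(t_k^i), \label{eq:tau}
\end{align}
and $0<K_3\leq\bar{H}_\beta$ for all $i$ and $k$.
\end{theorem}

\textit{Proof}. By \eqref{eq:thre}, Lemma \ref{lem:main} applies with $w=e$, $\gamma=\beta$, and any $T<T_*$. For two consecutive events of agent $i$, take $\eta(t)=\E^{A(t-t_k^i)}x_i(t_k^i)$. Then $\rho(t_k^i)=0$ and $\rho(t_{k+1}^i)=\beta$, and \eqref{eq:key} becomes \eqref{eq:tau}. Since $K_3\leq\bar{H}_\beta$, events cannot accumulate, so $T_*=\infty$. Consensus at the stated rate follows from \eqref{eq:xhat}. $\square$

\begin{remark} \label{rem:same}
The constants of \cite{Garcia15} correspond to one choice in \eqref{eq:fact}. Let $S_L^{-1}\Lap S_L=\mathrm{diag}(0,J_{2:N})$ be a Jordan form, and take
\begin{align}
 W=\begin{bmatrix}0&I_{N-1}\end{bmatrix}S_L^{-1},\qquad
 \Theta=S_L\begin{bmatrix}0\\ J_{2:N}\end{bmatrix}. \nonumber
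\end{align}
Then $J=J_{2:N}$, and $\hat{A}$, $\hat{B}$, $\Theta$, $\hat{x}_0$ are the objects so named in \cite{Garcia15}. The numbers $H_\beta(t_k^i)$ and $H_\gamma(t_k^i)$ are exactly the parameters $K_3$ and $H_3$ of that paper.
\end{remark}

\begin{remark}
These parameters have a direct meaning. If $g(t)$ denotes the input bound in \eqref{eq:input}, then $H_\gamma(t)=\int_0^\infty\E^{-pr}g(t+r)\,dr$. Thus $H_\gamma$ bounds the discounted control effort that remains after time $t$. Property \eqref{eq:mono} says that any growth of $\rho$ beyond the rate $p$ uses up part of this amount.
\end{remark}

\section{Event-triggered consensus with communication delays} \label{sec:delays}
Now let every message arrive after the same known constant delay $d$. As in \cite{Garcia15}, a received state is multiplied by $\E^{Ad}$ and then propagated by the uncontrolled dynamics. This gives the delayed models
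\begin{align}
 y_i^d(t)=\E^{A(t-t_k^i)}x_i(t_k^i),\quad t\in[t_k^i+d,t_{k+1}^i+d). \label{eq:modelsd}
\end{align}
Each agent also keeps its own delayed model, and the inputs in \eqref{eq:agents} are replaced by
\begin{align}
 u_i=cF\sum_{j\in\mathcal{N}_i}(y_i^d-y_j^d). \label{eq:inputsd}
\end{align}
Events are still triggered by $e_i$. Hence \eqref{eq:thre} remains valid, and \eqref{eq:system} holds with $w_i=e_i^d=y_i^d-x_i$. Comparing \eqref{eq:modelsd} with \eqref{eq:models} gives
\begin{align}
 y_i^d(t)=\E^{Ad}y_i(t-d),\qquad t\geq d. \label{eq:shift}
\end{align}
For $0\leq t<d$ no message has arrived, and $y_i^d(t)=\E^{At}y_i^d(0)$. We allow arbitrary initial values and put
\begin{align}
 \beta_0=\max\{\beta,\|e_1^d(0)\|,\dots,\|e_N^d(0)\|\}. \nonumber
\end{align}
In particular, $\beta_0=\beta$ if the models start at the true states. Finally, the ratio
\begin{align}
 \kappa=\frac{H_\gamma(\infty)}{\gamma}=\frac{b\sqrt{N}}{p}\Big(\frac{\hat{\beta}\|\Theta\|\|\hat{B}\|}{\mu}+\|\Lap\|\Big) \nonumber
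\end{align}
does not depend on $\gamma$, $\beta$, or the initial conditions.

\begin{theorem} \label{th:delay}
Under the hypotheses of Theorem \ref{th:cons}, let $\gamma>\beta_0$ and
\begin{align}
 \epsilon=\frac{1}{\|A\|+\hat{\lambda}}\ln\frac{\gamma+\bar{H}_\gamma}{\beta_0+\bar{H}_\gamma}>0. \label{eq:eps}
\end{align}
For every constant delay $d\in[0,\epsilon)$, the protocol with inputs \eqref{eq:inputsd} has no Zeno behavior and achieves consensus, with $\|x_i(t)-x_j(t)\|=O(\E^{-\lambda t})$. Consecutive events of each agent satisfy
\begin{align}
 t_{k+1}^i-t_k^i\geq\frac{\ln(1+\beta/H_3)}{\|A\|+\hat{\lambda}},\qquad H_3=H_\gamma(t_k^i), \label{eq:taud}
\end{align}
and $0<H_3\leq\bar{H}_\gamma$ for all $i$ and $k$. Furthermore, if
\begin{align}
 0\leq d<\epsilon_*=\frac{\ln(1+1/\kappa)}{\|A\|+\hat{\lambda}}, \label{eq:epsstar}
\end{align}
then for each initial condition these conclusions hold for all sufficiently large $\gamma$.
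\end{theorem}

\textit{Proof}. We claim that $\|e_i^d(t)\|<\gamma\E^{-\lambda t}$ for all $i$ and all $t<T_*$. Otherwise, by right-continuity, there is a first time $T$ at which this fails for some agent $i$. Lemma \ref{lem:main} applies on $[0,T]$, since it needs the bound only before $T$.

Take $\eta(t)=\E^{A(t-T)}y_i^d(T)$, so that $\rho(T)\geq\gamma$, and let $s=\max\{T-d,0\}$. If $T\geq d$, then $\eta(s)=y_i(s)$ by \eqref{eq:shift}. If $T<d$, then $\eta(s)=y_i^d(0)$. By \eqref{eq:thre} and the definition of $\beta_0$, we have $\rho(s)\leq\beta_0$ in both cases. Now \eqref{eq:key} gives
\begin{align}
 \E^{qd}\geq\frac{\gamma+H_\gamma(s)}{\beta_0+H_\gamma(s)}\geq\frac{\gamma+\bar{H}_\gamma}{\beta_0+\bar{H}_\gamma}=\E^{q\epsilon}, \nonumber
\end{align}
which contradicts $d<\epsilon$ and proves the claim.

Lemma \ref{lem:main} therefore applies with $w=e^d$ for every $T<T_*$. As in Theorem \ref{th:cons}, the choice $\eta(t)=\E^{A(t-t_k^i)}x_i(t_k^i)$ turns \eqref{eq:key} into \eqref{eq:taud}. Hence $T_*=\infty$, and \eqref{eq:xhat} gives consensus.

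For the last assertion, note that $R$ is a positive multiple of $\gamma$. For large $\gamma$ we thus have $H_1\leq0$ and $\bar{H}_\gamma=\kappa\gamma$. So $\epsilon\to\epsilon_*$ as $\gamma\to\infty$, and eventually $\epsilon>d$. $\square$

\begin{remark}
With the factorization of Remark \ref{rem:same}, Theorems \ref{th:cons} and \ref{th:delay} contain Theorems 1 and 2 of \cite{Garcia15}. The explicit delay bound derived in that paper varies with the event time. For $\beta_0=\beta$, \eqref{eq:eps} is its infimum over all nonnegative times. In \cite{Garcia15} the bound on $e_i^d$ is also used in the estimate that verifies it, and the first-time argument above justifies that step.
\end{remark}

\begin{remark}
Since $H_\beta(\infty)=\kappa\beta$, the number $\epsilon_*$ is the limit of the bound \eqref{eq:tau} as $t_k^i\to\infty$. Any delay below the limiting inter-event bound of the undelayed protocol is therefore admissible from every initial condition. The inter-event bound \eqref{eq:taud} still depends on the initial condition.
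\end{remark}

\section{Example} \label{sec:example}
The following case can be checked by hand and has many messages in transit. Take two scalar agents with $A=B=1$, and let the only link go from agent 1 to agent 2. Then
\begin{align}
 \Lap=\begin{bmatrix}0&0\\-1&1\end{bmatrix},\qquad
 \Theta=\begin{bmatrix}0\\1\end{bmatrix},\qquad
 W=\begin{bmatrix}-1&1\end{bmatrix}. \nonumber
\end{align}
Inequality \eqref{eq:LMI} holds with $P=2$ and $\alpha=1/2$. For $F=-2$ and $c=1$ we get $\hat{A}=-1$, so we may take $\hat{\beta}=\hat{\lambda}=1$. With $\lambda=1/2$,
\begin{align}
 H_\gamma(t)=(\hat{x}_0-8\gamma)\E^{-t/2}+\tfrac{40}{3}\gamma. \nonumber
\end{align}
Every delay below $\epsilon_*=\frac12\ln\frac{43}{40}\approx0.0362$ thus gives consensus from every initial condition.

Let $\beta=1$, $x_1(0)=0$, $x_2(0)=1000$, $y_i^d(0)=x_i(0)$, and $d=0.03$. For $\gamma=125$ the function $H_\gamma$ is the constant $5000/3$, and $\epsilon=\frac12\ln\frac{5375}{5003}\approx0.0359>d$. By \eqref{eq:taud}, all inter-event times are at least $\frac12\ln1.0006>2.99\times10^{-4}$.

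Before the first arrival, $u_2(t)=-2000\,\E^{t}$. If $s$ is the latest event time of agent 2, then $e_2(t)=2000(t-s)\E^{t}$. Its inter-event times on $[0,d)$ are therefore below $5\times10^{-4}$, within a factor of two of the lower bound. The agent sends at least sixty messages before its delayed model is first updated.

\section{Conclusions} \label{sec:concl}
The two consensus theorems of \cite{Garcia15} were derived, under their original hypotheses and with their original inter-event bounds, from the monotone function \eqref{eq:mono}. Applied between consecutive events, it gives the inter-event bounds. Applied over one delay, it bounds the error of the delayed models. For a known constant delay common to all links, it also gives the admissible range \eqref{eq:epsstar}, which does not depend on the initial conditions.

\end{document}
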